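# A short duality proof of convergence for discretized parabolic optimal control with measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herberg, Hinze and Schumacher studied a Petrov–Galerkin discretization of the heat equation with measure controls. Their main theorem says that the optimal states converge in $L^q$ and that the optimal controls converge weakly-$*$, together with their norms. We give a short proof for bounded $C^{1,1}$ domains in any dimension $d$, exponents $q\in(1,2]$ with $q<1+2/d$, quasi-uniform triangulations and arbitrary time grids. A weak limit of the discrete adjoints certifies optimality through Young's inequality, so no control has to be approximated. Quasi-uniformity serves only to prove the uniform convergence of Ritz projections, which the original proof quotes. The original statement names no regularity condition on the triangulations, and we show by an example that one is needed.

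## 1 Introduction

The subject of this note is the problem

$$
\min_{\mu=(u_0,u)\in\mathcal M}\ J(\mu):=\tfrac1q\|y-y_{\rm d}\|_{L^q(Q)}^q+\alpha\|u\|_{\mathcal M(\bar Q_c)}+\beta\|u_0\|_{\mathcal M(\bar\Omega_c)},
\tag{$P$}
$$

in which the state $y$ is determined by

$$
\partial_ty-\Delta y=u\ \text{ in }Q=\Omega\times I,\qquad y(0)=u_0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Sigma=\Gamma\times I .
$$

The set $\Omega\subset\mathbb R^d$ is a bounded domain with boundary $\Gamma$, and $I=(0,T)$, $\alpha,\beta>0$, $y_{\rm d}\in L^q(Q)$. A subdomain $\Omega_c\subset\subset\Omega$ and an open interval $I_c\subset\subset I$ define $Q_c:=\Omega_c\times I_c$. The control space is $\mathcal M:=\mathcal M(\bar\Omega_c)\times\mathcal M(\bar Q_c)$, where $\mathcal M(X)=C(X)^*$.

Let $p$ be the exponent conjugate to $q$. We write

$$
N(\mu):=\alpha\|u\|_{\mathcal M(\bar Q_c)}+\beta\|u_0\|_{\mathcal M(\bar\Omega_c)},\qquad
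\langle\mu,w\rangle:=\int_{\bar\Omega_c}w(0)\,du_0+\int_{\bar Q_c}w\,du,
$$

$$
L:=-\partial_t-\Delta,\qquad W:=\{w\in H^1(Q):\ w|_\Sigma=0,\ w(T)=0,\ Lw\in L^p(Q)\}.
$$

States are defined by transposition, as in [12, Section 2.1].

**Definition 1.** *The state $S\mu$ of $\mu\in\mathcal M$ is the function $y\in L^q(Q)$ with $\int_Q y\,Lw=\langle\mu,w\rangle$ for all $w\in W$.*

Herberg, Hinze and Schumacher [12] apply variational discretization [13] to $(P)$. Their discrete problem $(P_\sigma)$ is recalled in Section 3. Its index $\sigma=(\tau,h)$ consists of the grid sizes in time and space. We prove their main result [12, Theorem 2] in the following form.

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be a bounded $C^{1,1}$ domain, let $1<q\le2$ and $q<1+2/d$. Take any sequence of discretizations with $|\sigma|\to0$ whose spatial triangulations are quasi-uniform. Let $(\bar u_{0,h},\bar u_\sigma)$ be any solution of $(P_\sigma)$, with discrete state $\bar y_\sigma$. Then $(P)$ has a unique solution $(\bar u_0,\bar u)$, with state $\bar y$, and*

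$$
\bar y_\sigma\to\bar y\quad\text{in }L^q(Q),\tag{1}
$$

$$
\bar u_\sigma\overset{*}{\rightharpoonup}\bar u\ \text{ in }\mathcal M(\bar Q_c),\qquad
\bar u_{0,h}\overset{*}{\rightharpoonup}\bar u_0\ \text{ in }\mathcal M(\bar\Omega_c),\tag{2}
$$

$$
\|\bar u_\sigma\|_{\mathcal M(\bar Q_c)}\to\|\bar u\|_{\mathcal M(\bar Q_c)},\qquad
\|\bar u_{0,h}\|_{\mathcal M(\bar\Omega_c)}\to\|\bar u_0\|_{\mathcal M(\bar\Omega_c)}.\tag{3}
$$

In particular, this applies to the discrete solution supported in the grid points, which is the one considered in [12]. The time grids are arbitrary, $\tau$ and $h$ are not coupled, and $\Omega$ need not be convex.

The statement in [12] does not mention quasi-uniformity. Its proof, however, quotes a maximum norm estimate to obtain uniform convergence of Ritz projections, and such estimates depend on the regularity of the mesh. We use quasi-uniformity only to prove this convergence. Our argument therefore also covers every other family of triangulations for which that step of [12] is valid (Remark 7). With no condition at all, the theorem is false (Section 4).

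The proof in [12], which follows Casas and Kunisch [3, Theorem 4.3], bounds the discrete optimal values from above by constructing competitors. It smooths measures inside the control region using a cone condition, applies maximal parabolic regularity, invokes convergence of the scheme for smooth data, and extracts a diagonal sequence. We replace this whole construction by the energy identity (6) and Young's inequality. Testing with Dirichlet eigenfunctions removes the smoothing and spline approximation in $W$. The sharp maximum norm estimate is replaced by a crude one that we prove directly, in one line if $d\le3$. From finite element theory we need only interpolation and inverse estimates on a single simplex.

The ingredients have the following origins. Step I of our proof adapts the corresponding step of [12], and the passage from convergence of the optimal values to (1) and (3) is the one used there. The dual functional also appears in [12], where it serves the existence theory and the algorithm. That a lower bound for conjugate functionals can replace a recovery sequence is the idea behind Mosco's theorem [15]. Testing the discrete adjoint with its time derivative is a standard stability argument for this scheme, cf. [4, 14]. For $d\ge4$ we use the weighted norm technique of Natterer [16] and Nitsche [17]. Much finer results on the Ritz projection on convex polytopes are in [6]. Related measure control problems are treated in [2, 9, 10, 11].

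Section 2 collects what we need about $(P)$. Section 3 describes the discretization and proves Theorem 2. Section 4 contains the counterexample.

## 2 Continuous Problem

From now on $\Omega$ and $q$ are as in Theorem 2. In particular $2\le p<\infty$.

### 2.1 State Equation

We use two textbook facts.

- For $1<s<\infty$, the operator $-\Delta:W^{2,s}(\Omega)\cap W^{1,s}_0(\Omega)\to L^s(\Omega)$ is an isomorphism [8, Theorem 9.15 and Lemma 9.17].
- The operator $L:W\to L^p(Q)$ is bijective, by the $L^2$ theory of the heat equation [7, Section 7.1]. Its inverse is given by Duhamel's formula with the Dirichlet heat kernel. This kernel lies between $0$ and the Gaussian heat kernel $G$ of $\mathbb R^d$ [5, Section 2.1].

An *eigenfunction* is a function $\varphi\in H^1_0(\Omega)\setminus\{0\}$ with $-\Delta\varphi=\lambda\varphi$ in $\Omega$ for some $\lambda>0$.

**Lemma 3.**

(a) *Every eigenfunction extends to a compactly supported function in $W^{2,p}(\mathbb R^d)\cap C^{1,3/4}(\mathbb R^d)$ that vanishes on $\Gamma$.*

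(b) *The functions $L(\varphi\otimes\psi)=\varphi\otimes(\lambda\psi-\psi')$, where $\varphi$ is an eigenfunction and $\psi\in C^1(\bar I)$ with $\psi(T)=0$, span a dense subspace of $L^p(Q)$.*

(c) *$W\subset C(\bar Q)$, the operator $S$ is well defined and injective, and $(P)$ has at most one solution.*

*Proof.* Let $s=\max\{p,4d\}$. By the first fact and Sobolev embedding, some power $(-\Delta)^{-m}$ maps $L^2(\Omega)$ boundedly into $W^{2,s}(\Omega)$. Hence eigenfunctions lie in $W^{2,s}(\Omega)$, and Sobolev extension and embedding give (a).

The span of the eigenfunctions is dense in $L^2(\Omega)$ and invariant under $(-\Delta)^{-m}$. Its closure in $L^p(\Omega)$ therefore contains the range of $(-\Delta)^{-m}$, which contains $C_c^\infty(\Omega)$. Since $\lambda\psi-\psi'$ runs through all of $C(\bar I)$, we obtain (b).

The integral $\int_0^T\!\int_{\mathbb R^d}G^q=c\int_0^Tt^{-d(q-1)/2}\,dt$ is finite because $q<1+2/d$. Hölder's inequality in Duhamel's formula gives $\|w\|_{L^\infty(Q)}\le C\|Lw\|_{L^p(Q)}$ on $W$. By (a) and (b), every $w\in W$ is thus a uniform limit of continuous functions. Moreover, $g\mapsto\langle\mu,L^{-1}g\rangle$ is a bounded functional on $L^p(Q)$, which defines $S\mu\in L^q(Q)$.

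If $S\mu=0$, the measure $u_0\otimes\delta_0+u$ annihilates $C_c^\infty(\Omega\times[0,T))\subset W$ and so vanishes. Its two summands have disjoint supports, whence $\mu=0$. Consequently $J$ is strictly convex. $\square$

### 2.2 Weak Duality

We call a continuous function $w$ *feasible* if $|w|\le\alpha$ on $\bar Q_c$ and $|w(0)|\le\beta$ on $\bar\Omega_c$. As signed Dirac measures show, this is equivalent to

$$
\langle\nu,w\rangle+N(\nu)\ge0\qquad\text{for all }\nu\in\mathcal M.\tag{4}
$$

We extend $y_{\rm d}$, states and right-hand sides $g$ by zero outside $Q$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|_s$ denote the integral pairing and the $L^s$ norm on $\mathbb R^d\times I$. The dual functional is

$$
D(g):=\tfrac1p\|g\|_p^p+(g,y_{\rm d}).
$$

**Lemma 4.** *If $g\in L^p(Q)$ and $L^{-1}g$ is feasible, then $-D(g)\le\inf J$.*

*Proof.* For $\nu\in\mathcal M$, Young's inequality and (4) give

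$$
J(\nu)+D(g)\ge(g,S\nu-y_{\rm d})+(g,y_{\rm d})+N(\nu)=\langle\nu,L^{-1}g\rangle+N(\nu)\ge0.\qquad\square
$$

## 3 Variational Discretization

Let $0=t_0<\dots<t_{N_\tau}=T$ be a time grid with largest step $\tau$. Let $\mathcal K_h$ be a conforming simplicial triangulation with largest diameter $h\le1$. Its union $\bar\Omega_h$ has interior $\Omega_h$, and $Q_h:=\Omega_h\times I$. That the $\mathcal K_h$ triangulate $\Omega$ means, as usual, that the vertices on $\partial\Omega_h$ lie on $\Gamma$, that $\bar\Omega_c\subset\bar\Omega_h$, and that the symmetric difference satisfies $|\Omega_h\triangle\Omega|\to0$. All $\Omega_h$ then lie in a fixed ball. *Quasi-uniform* means that every simplex contains a ball of radius $ch$, with $c>0$ independent of $h$.

Let $Y_h$ be the space of continuous, piecewise affine functions that vanish on $\partial\Omega_h$, extended by zero to $\mathbb R^d$. The state space $\mathcal Y_\sigma$ consists of the $Y_h$-valued functions that are piecewise constant in time. The test space $\mathcal W_\sigma$ consists of those that are continuous and piecewise affine in time and vanish at $T$. The discrete state $S_\sigma\mu\in\mathcal Y_\sigma$ is defined by

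$$
a(S_\sigma\mu,w)=\langle\mu,w\rangle\quad\text{for all }w\in\mathcal W_\sigma,\qquad
a(y,w):=-(y,\partial_tw)+(\nabla y,\nabla w).\tag{5}
$$

In [12], $Y_h$ is treated as a subspace of $H^1_0(\Omega)$, which is the case $\Omega_h\subset\Omega$. We also allow $\Omega_h\not\subset\Omega$, with the integrals in $a$ taken over all of $Q_h$.

For $w\in\mathcal W_\sigma$ we have $\partial_tw\in\mathcal Y_\sigma$ and

$$
a(-\partial_tw,w)=\|\partial_tw\|_2^2+\tfrac12\|\nabla w(0)\|_{L^2(\mathbb R^d)}^2.\tag{6}
$$

The two spaces have the same dimension, so $a$ is nondegenerate and (5) is uniquely solvable. The discrete problem is

$$
\min_{\mu\in\mathcal M}\ J_\sigma(\mu):=\tfrac1q\|S_\sigma\mu-y_{\rm d}\|_q^q+N(\mu).\tag{$P_\sigma$}
$$

Taking the norm over $Q_h$ only, as in [12], changes $J_\sigma$ by a constant and leaves the minimizers unchanged. Minimizers exist because $S_\sigma$ is weakly-$*$ continuous with finite rank and $N$ has weakly-$*$ compact sublevel sets.

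The particular minimizer of [12] arises when the grids resolve $\bar\Omega_c$ and $\bar Q_c$. Replace each measure by Dirac measures at the grid points, weighted with its integrals against the hat functions. This preserves $S_\sigma\mu$ and does not increase $N(\mu)$. On such controls $S_\sigma$ is injective, so exactly one of them is optimal. We will not need this structure.

Two lemmas prepare the proof of Theorem 2. In the first, $\varphi$ is an eigenfunction, extended as in Lemma 3(a). Its Ritz projection $\varphi_h\in Y_h$ is defined by

$$
\int_{\mathbb R^d}\nabla\varphi_h\cdot\nabla z=\int_{\mathbb R^d}\nabla\varphi\cdot\nabla z=-\int_{\mathbb R^d}z\,\Delta\varphi\qquad\text{for all }z\in Y_h.\tag{7}
$$

**Lemma 5.** *On quasi-uniform triangulations, $\max_{\bar\Omega_h}|\varphi-\varphi_h|\le Ch^{1/4}$, with $C$ independent of $h$.*

*Proof.* Let $\Pi_h$ denote nodal interpolation. On a simplex $K\in\mathcal K_h$, Taylor's formula and scaling give, for $0<\gamma\le1$, $v\in C^{1,\gamma}(K)$ and affine $z$,

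$$
\begin{gathered}
\|v-\Pi_hv\|_{L^\infty(K)}+h\|\nabla(v-\Pi_hv)\|_{L^\infty(K)}\le Ch^{1+\gamma}[\nabla v]_{C^{0,\gamma}(K)},\\
\|z\|_{L^\infty(K)}\le Ch^{-d/s}\|z\|_{L^s(K)}.
\end{gathered}\tag{8}
$$

We have $\Pi_h\varphi\in Y_h$ because $\varphi$ vanishes on $\Gamma$. By (8) it suffices to bound $e:=\varphi_h-\Pi_h\varphi$. With $F:=\nabla(\varphi-\Pi_h\varphi)$,

$$
\int\nabla e\cdot\nabla z=\int F\cdot\nabla z\quad\text{for all }z\in Y_h,\qquad |F|\le Ch^{3/4}\ \text{ on }\Omega_h.\tag{9}
$$

All integrals in this proof are over $\Omega_h$. If $d\le3$, then (8), Sobolev's inequality and the choice $z=e$ yield

$$
\|e\|_{L^\infty}\le Ch^{-1/2}\|e\|_{L^6}\le Ch^{-1/2}\|\nabla e\|_{L^2}\le Ch^{1/4}.
$$

If $d\ge4$, we insert a weight. Let $|e|$ be maximal at $x_0$. For a parameter $\theta\ge1$ put

$$
r(x):=(|x-x_0|^2+\theta^2h^2)^{1/2},\qquad\rho:=r^{3-d},\qquad E^2:=\int\rho\,\big(|\nabla e|^2+r^{-2}e^2\big).
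$$

Then $-\Delta\rho=(d-3)\,r^{1-d}\big(d-(d-1)|x-x_0|^2r^{-2}\big)\ge\rho\,r^{-2}$. Hence $v:=\rho e$ satisfies

$$
\int\nabla e\cdot\nabla v=\int\rho|\nabla e|^2-\tfrac12\int e^2\Delta\rho\ge\tfrac12E^2 .
$$

On each simplex $e$ is affine, so $|\nabla v|+r|\nabla^2v|\le C\rho\,(|\nabla e|+|e|/r)$. Moreover $h/r\le1/\theta$, and $r$ varies by at most a factor $2$ on the simplex. Applying (8) with $\gamma=1$ to $v$ and with $s=2$ to $e$, we find for $z:=\Pi_hv\in Y_h$ that

$$
\int\rho^{-1}|\nabla(v-z)|^2\le C\theta^{-2}E^2,\qquad\text{and hence}\qquad\int\rho^{-1}|\nabla z|^2\le CE^2 .
$$

Also $\int\rho\le\int|x-x_0|^{3-d}\le C$. None of these constants depends on $\theta$. By (9) and the Cauchy–Schwarz inequality,

$$
\tfrac12E^2\le\int\nabla e\cdot\nabla(v-z)+\int F\cdot\nabla z\le C\theta^{-1}E^2+Ch^{3/4}E .
$$

Fixing $\theta$ large gives $E\le Ch^{3/4}$. On a simplex containing $x_0$ we have $r\le2\theta h$, so (8) gives $E^2\ge c\,h^{1-d}h^d\,e(x_0)^2$. Thus $|e(x_0)|\le Ch^{1/4}$. $\square$

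Since $|\Omega_h\triangle\Omega|\to0$, the lemma implies

$$
\varphi_h\to\varphi\ \text{ uniformly on }\bar\Omega_c,\qquad\varphi_h\to\mathbf 1_\Omega\,\varphi\ \text{ in }L^p(\mathbb R^d).\tag{10}
$$

Now let $\bar\mu_\sigma=(\bar u_{0,h},\bar u_\sigma)$ solve $(P_\sigma)$, and let $\bar y_\sigma=S_\sigma\bar\mu_\sigma$. The derivative of the tracking term at $\bar y_\sigma$ is

$$
g_\sigma:=|\bar y_\sigma-y_{\rm d}|^{q-1}\operatorname{sgn}(\bar y_\sigma-y_{\rm d}).
$$

The discrete adjoint $w_\sigma\in\mathcal W_\sigma$ is defined by

$$
a(z,w_\sigma)=(g_\sigma,z)\qquad\text{for all }z\in\mathcal Y_\sigma.\tag{11}
$$

**Lemma 6.** *The function $w_\sigma$ is feasible, and $J_\sigma(\bar\mu_\sigma)=-D(g_\sigma)$.*

*Proof.* Let $\nu\in\mathcal M$ and $\varepsilon>0$. We have $J_\sigma(\bar\mu_\sigma+\varepsilon\nu)-J_\sigma(\bar\mu_\sigma)\ge0$ and $N(\bar\mu_\sigma+\varepsilon\nu)-N(\bar\mu_\sigma)\le\varepsilon N(\nu)$. Dividing by $\varepsilon$, letting $\varepsilon\to0$ and using (11) and (5), we get

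$$
0\le(g_\sigma,S_\sigma\nu)+N(\nu)=\langle\nu,w_\sigma\rangle+N(\nu).
$$

This is (4). Next, the function $s\mapsto J_\sigma(s\bar\mu_\sigma)$ is minimal at $s=1$, so $(g_\sigma,\bar y_\sigma)+N(\bar\mu_\sigma)=0$. Because $\|g_\sigma\|_p^p=\|\bar y_\sigma-y_{\rm d}\|_q^q=(g_\sigma,\bar y_\sigma-y_{\rm d})$, the left side of this equation is $J_\sigma(\bar\mu_\sigma)+D(g_\sigma)$. $\square$

*Proof of Theorem 2.* The inequality $J_\sigma(\bar\mu_\sigma)\le J_\sigma(0)=\frac1q\|y_{\rm d}\|_q^q$ bounds $\bar\mu_\sigma$ in $\mathcal M$, $\bar y_\sigma$ in $L^q$ and $g_\sigma$ in $L^p$. Taking $z=-\partial_tw_\sigma$ in (11) and using (6), we find

$$
\|\partial_tw_\sigma\|_2\le\|g_\sigma\|_2\le C\|g_\sigma\|_p .
$$

Since $w_\sigma(T)=0$, this bounds $w_\sigma$ in $H:=H^1(I;L^2(\mathbb R^d))$. Every subsequence therefore has a further subsequence along which

$$
\bar\mu_\sigma\overset{*}{\rightharpoonup}\mu\ \text{ in }\mathcal M,\qquad
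\bar y_\sigma\rightharpoonup y\ \text{ in }L^q,\qquad
g_\sigma\rightharpoonup g\ \text{ in }L^p,\qquad
w_\sigma\rightharpoonup w\ \text{ in }H .
$$

The limits $y$, $g$ and $w$ vanish outside $Q$ because $|\Omega_h\setminus\Omega|\to0$.

Let $\varphi,\lambda,\psi$ be as in Lemma 3(b), and let $\psi_\tau$ be the piecewise affine interpolant of $\psi$. Then $\psi_\tau\to\psi$ and $\psi_\tau'\to\psi'$ in $L^\infty(I)$.

**I –** *$y$ is the state of $\mu$.* Test (5) with $\varphi_h\otimes\psi_\tau$. By (7),

$$
-(\bar y_\sigma,\ \varphi_h\otimes\psi_\tau'+\Delta\varphi\otimes\psi_\tau)=\langle\bar\mu_\sigma,\varphi_h\otimes\psi_\tau\rangle .
$$

By (10) we may pass to the limit, and we obtain $\int_Qy\,L(\varphi\otimes\psi)=\langle\mu,\varphi\otimes\psi\rangle$. The state $S\mu$ satisfies the same identities, so $y=S\mu$ by Lemma 3(b).

**II –** *$L^{-1}g$ is feasible.* Test (11) with $\varphi_h\otimes\psi_\tau'$. By (7),

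$$
-(\partial_tw_\sigma,\varphi_h\otimes\psi_\tau')-(w_\sigma,\Delta\varphi\otimes\psi_\tau')=(g_\sigma,\varphi_h\otimes\psi_\tau').
$$

In the limit, $(-\partial_tw+\lambda w-g,\ \varphi\otimes\psi')=0$, where $\psi'\in C(\bar I)$ is arbitrary. So the Fourier coefficient $b(t):=\int_\Omega w(t)\varphi$ solves

$$
-b'+\lambda b=\int_\Omega g\,\varphi,\qquad b(T)=0 .
$$

The corresponding coefficient of $L^{-1}g$ solves the same problem, hence $w=L^{-1}g$.

The conditions $|v|\le\alpha$ a.e. in $Q_c$ and $|v(0)|\le\beta$ a.e. in $\Omega_c$ define a closed convex set of functions $v\in H$. It contains every $w_\sigma$ by Lemma 6, and therefore it contains $w$. Since $L^{-1}g$ is continuous by Lemma 3(c), the bounds hold everywhere on $\bar Q_c$ and $\bar\Omega_c$.

**III –** *Conclusion.* We use, in this order, Step I with weak lower semicontinuity of the norms, Lemma 6, weak lower semicontinuity of $D$, and Step II with Lemma 4:

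$$
J(\mu)\le\liminf J_\sigma(\bar\mu_\sigma)\le\limsup J_\sigma(\bar\mu_\sigma)=-\liminf D(g_\sigma)\le-D(g)\le\inf J .
$$

So $\mu$ solves $(P)$, and $J_\sigma(\bar\mu_\sigma)\to J(\mu)$. By Lemma 3(c), $\mu$ is the unique solution $(\bar u_0,\bar u)$, and $y=\bar y$. This gives (2).

The lower limit of each of the three summands of $J_\sigma(\bar\mu_\sigma)$ is at least the corresponding summand of $J(\mu)$. Since the sums converge to $J(\mu)$, each summand converges to its counterpart. This gives (3) and $\|\bar y_\sigma-y_{\rm d}\|_q\to\|\bar y-y_{\rm d}\|_q$. Weak convergence together with convergence of the norms implies strong convergence in the uniformly convex space $L^q$, which gives (1).

The limits do not depend on the subsequence, so (1)–(3) hold for the whole sequence. $\square$

**Remark 7.** Quasi-uniformity entered only through (10). Theorem 2 thus holds for every family of triangulations on which the Ritz projections of eigenfunctions converge uniformly. Step I of the proof in [12] uses this property for all $\varphi\in C^2(\Omega)\cap W^{1,p}_0(\Omega)$, a class that contains the eigenfunctions.

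## 4 Degenerate Triangulations

This section is not needed for Theorem 2. It shows that $|\sigma|\to0$ alone does not imply convergence. We use the flat triangles of Babuška and Aziz [1], on which finite elements are known to fail for the Poisson equation; see also [18].

**Theorem 8.** *Let $\Omega\subset\mathbb R^2$ be an open disc containing $[0,1]^2$, let $\Omega_c=(0,1)^2$ and $1<q<2$. There are data $y_{\rm d},\alpha,\beta$ and grids resolving $\bar Q_c$, with $|\sigma|\to0$, for which each of (1), (2) and (3) fails.*

*Proof.* Choose $\zeta\in C_c^\infty(Q_c)\setminus\{0\}$ and put

$$
w:=\partial_1^2\zeta,\qquad g:=Lw=\partial_1^2L\zeta,\qquad y_{\rm d}:=-|g|^{p-2}g .
$$

Let $0<\alpha<\max|w|$ and $\beta>0$. The tracking term has derivative $g$ at $y=0$. Since $w$ is not feasible, some $\nu$ satisfies $(g,S\nu)+N(\nu)<0$. Thus $0$ does not solve $(P)$, and $\bar y\ne0$ by injectivity of $S$. We construct grids on which $0$ is the only solution of $(P_\sigma)$.

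Let $\varepsilon=1/n$, and cut $[0,1]^2$ along the lines $x_2=i\varepsilon^3$. For even $i$, place vertices at the multiples of $\varepsilon$. For odd $i$, place them at the odd multiples of $\varepsilon/2$ and at both endpoints. Triangulate each strip by a zigzag line with edge vectors $(\varepsilon/2,\pm\varepsilon^3)$. Complete this in any way to triangulations of $\Omega$ with $h\to0$ as $n\to\infty$. Take time grids that contain the endpoints of $I_c$, with $\tau\to0$.

For $z\in Y_h$ and $f\in C_c^\infty(\Omega_c)$ we claim that

$$
\Big|\int_\Omega z\,\partial_1^2f\Big|\le C\varepsilon\|f\|_{L^\infty}\|\nabla z\|_{L^2(\Omega)},\qquad
\max_{\bar\Omega_c}|z|\le C\varepsilon^{-1/2}\|\nabla z\|_{L^2(\Omega)}.\tag{12}
$$

By continuity of $z$, the jumps across a zigzag edge satisfy $|[\partial_1z]|=2\varepsilon^2|[\partial_2z]|$. After two integrations by parts in $x_1$, each such edge contributes at most $2\varepsilon^5\|f\|_{L^\infty}|[\partial_2z]|$ to the integral. All triangles in the square have area at least $\varepsilon^4/4$, and the first estimate follows. For the second, every vertex in the square is an endpoint of a horizontal edge of length at least $\varepsilon/2$. On that edge $z$ is affine, and its $L^2$ norm on any horizontal line is at most $C\|\nabla z\|_{L^2(\Omega)}$.

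Let $w_\sigma$ solve (11) with $g$ in place of $g_\sigma$. The maximum $M$ of $\|\nabla w_\sigma(t)\|_{L^2(\Omega)}$ is attained at a grid point $t_k$. Test with $-\mathbf 1_{(t_k,T)}\partial_tw_\sigma$, integrate by parts in time and apply (12):

$$
\tfrac12M^2\le\int_\Omega g(t_k)\,w_\sigma(t_k)+\int_{t_k}^T\!\!\int_\Omega\partial_tg\;w_\sigma\le C\varepsilon M .
$$

By (12) again, $|w_\sigma|\le C\varepsilon^{1/2}<\min\{\alpha,\beta\}$ on $\bar\Omega_c\times\bar I$ for large $n$. Convexity of the tracking term then gives

$$
J_\sigma(\nu)-J_\sigma(0)\ge(g,S_\sigma\nu)+N(\nu)=\langle\nu,w_\sigma\rangle+N(\nu)>0\qquad\text{for all }\nu\ne0 .
$$

So the discrete optimal controls and states vanish for large $n$, while the continuous ones do not. $\square$

## References

[1] I. Babuška, A. K. Aziz. On the angle condition in the finite element method. *SIAM J. Numer. Anal.* 13 (1976), 214–226.

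[2] E. Casas, C. Clason, K. Kunisch. Parabolic control problems in measure spaces with sparse solutions. *SIAM J. Control Optim.* 51 (2013), 28–63.

[3] E. Casas, K. Kunisch. Parabolic control problems in space-time measure spaces. *ESAIM Control Optim. Calc. Var.* 22 (2016), 355–370.

[4] N. von Daniels, M. Hinze, M. Vierling. Crank–Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems. *SIAM J. Control Optim.* 53 (2015), 1182–1198.

[5] E. B. Davies. *Heat Kernels and Spectral Theory.* Cambridge University Press, 1989.

[6] L. Diening, J. Rolfes, A. J. Salgado. Regularity transfer for the Ritz projection. arXiv:2611.26099, 2026.

[7] L. C. Evans. *Partial Differential Equations.* American Mathematical Society, 1998.

[8] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* 2nd ed., Springer, 1983.

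[9] W. Gong, D. Liang. Analysis and approximation to parabolic optimal control problems with measure-valued controls in time. *ESAIM Control Optim. Calc. Var.* 31 (2025), Article 2.

[10] E. Herberg. *Sparse discretization of sparse control problems with measures.* Dissertation, Universität Koblenz-Landau, 2021.

[11] E. Herberg, M. Hinze. Variational discretization approach applied to an optimal control problem with bounded measure controls. arXiv:2003.14380, 2020.

[12] E. Herberg, M. Hinze, H. Schumacher. Maximal discrete sparsity in parabolic optimal control with measures. arXiv:1804.10549, version of November 2019.

[13] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.* 30 (2005), 45–61.

[14] D. Meidner, B. Vexler. A priori error analysis of the Petrov–Galerkin Crank–Nicolson scheme for parabolic optimal control problems. *SIAM J. Control Optim.* 49 (2011), 2183–2211.

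[15] U. Mosco. On the continuity of the Young–Fenchel transform. *J. Math. Anal. Appl.* 35 (1971), 518–535.

[16] F. Natterer. Über die punktweise Konvergenz finiter Elemente. *Numer. Math.* 25 (1975), 67–77.

[17] J. A. Nitsche. $L_\infty$-convergence of finite element approximation. *Publications des séminaires de mathématiques et informatique de Rennes* S3 (1975), Article 6.

[18] P. Oswald. Divergence of FEM: Babuška–Aziz triangulations revisited. *Appl. Math.* 60 (2015), 473–484.
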